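# A Short Analysis of Diffusion-based Monte Carlo via Relative Score Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang et al. (2024a) showed that a density $p_*\propto e^{-f_*}$ can be sampled to KL error $\epsilon$ with quasi-polynomially many gradient evaluations, provided that it has a finite second moment $M$ and its scores along the Ornstein–Uhlenbeck process are $L$-Lipschitz. Their algorithm, RS-DMC, estimates scores by nested Langevin chains, and their analysis follows a high-probability event through the whole recursion tree. We give a short proof of their theorem, for the same algorithm and under the same assumptions. The idea is to measure the error of a score estimate in mean square and relative to the size of the score. A bound of this form passes through each level of the recursion by one coupling argument. The proof needs two lemmas. It also lowers the gradient complexity to $\exp[O(L^2\log^2((Ld+M)/\epsilon))]$ and removes its dependence on the norms of the particles.

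## 1 Introduction

Drawing samples from $p_*\propto e^{-f_*}$ on $\mathbb R^d$, given access to $\nabla f_*$, is a basic task in statistics and machine learning. The unadjusted Langevin algorithm (ULA) solves it efficiently when $p_*$ is strongly log-concave (Dalalyan, 2017; Durmus and Moulines, 2019) or satisfies a good log-Sobolev inequality (Vempala and Wibisono, 2019). With only smoothness of $f_*$ and a second moment bound, every algorithm needs exponentially many queries in $d$ (He and Zhang, 2025).

Diffusion-based Monte Carlo (Huang et al., 2023) instead reverses the Ornstein–Uhlenbeck (OU) process and estimates the required scores by sampling. Huang et al. (2024a) introduced a recursive version, RS-DMC. They proved that if all scores along the OU process are $L$-Lipschitz, it reaches KL error $\tilde O(\epsilon)$ with probability $1-\epsilon$, with gradient complexity

$$\exp\big[O\big(L^3\Lambda^3\max\{\log\log Z^2,1\}\big)\big],\qquad \Lambda:=\log\frac{Ld+M}{\epsilon}.\tag{1}$$

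Here $Z$ is the largest norm of a particle in the run. The proof draws on thirty lemmas and corollaries. He et al. (2025) later obtained a better complexity for a different algorithm, using stochastic localization. This leaves a natural question:

> *Does the guarantee for RS-DMC have a short and elementary proof?*

We show that it does. Our contributions are the following.

- We show that the recursive estimator has root-mean-square error at most $\gamma(\sqrt{Ld}+|\nabla\log p_t(x)|)$ at every point $x$, where $\gamma$ is its tolerance (Lemma C.1). This one induction replaces the concentration inequalities, the entropy estimates for the inner chains, and the union bound over the recursion tree.
- We control the outer loop with the same posterior distribution that defines the inner loop (Lemma B.1). No analysis of a reverse-time SDE is needed.
- We obtain the deterministic complexity bound $\exp[O(L^2\Lambda^2)]$, which implies (1).

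The only outside results needed for the main theorem are the textbook facts in Appendix D.

## 2 Preliminaries

**Notations.** The Euclidean norm is $|\cdot|$. For a random vector $V$, let $\|V\|_p=(\mathbb E|V|^p)^{1/p}$ and $\operatorname{Var}V=\mathbb E|V-\mathbb EV|^2$. The score of a density is the gradient of its logarithm. Constants in $O(\cdot)$ are universal. Numbered statements of Huang et al. (2024a) refer to the arXiv version.

**The segmented OU process.** Let $\mathrm dX_t=-X_t\,\mathrm dt+\sqrt2\,\mathrm dB_t$ with $X_0\sim p_*$. Write $p_t$ for the density of $X_t$ and $s_t$ for its score, so that $s_0=-\nabla f_*$. The interval $[0,T]$ consists of $K$ segments of length $S$, each cut into $R$ steps of length $\eta=S/R$. The grid times are $t_i=i\eta$ for $0\le i\le N:=KR$.

**Basic properties of the OU process.** For times $u<t$, put

$$a=e^{t-u},\qquad \sigma^2=a^2-1.$$

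Then $aX_t$ equals $X_u$ plus an independent $\mathcal N(0,\sigma^2I)$ vector. Given $X_t=x$, the vector $W=(X_u-ax)/\sigma$ therefore has density $\pi(w)\propto p_u(ax+\sigma w)e^{-|w|^2/2}$. We call $\pi$ the *posterior* for $(u,t,x)$. Its score is

$$g(w)=b(w)-w,\qquad b(w):=\sigma s_u(ax+\sigma w).\tag{2}$$

Differentiating $p_t(x)\propto\int p_u(y)e^{-|y-ax|^2/(2\sigma^2)}\,\mathrm dy$ gives Tweedie's formula (Efron, 2011):

$$s_t(x)=\frac a\sigma\,\mathbb EW,\qquad W\sim\pi.\tag{3}$$

**Assumptions.** We use the two assumptions of Huang et al. (2024a).

- **[A1]** For every $t\in[0,T]$, the score $s_t$ is $L$-Lipschitz.
- **[A2]** $M:=\mathbb E|X_0|^2<\infty$.

As in that paper, we take $L\ge1$ and $S=\frac12\log(1+\frac1{2L})$. Whenever $t-u\le S$, we have $a^2\le 3/2$ and

$$L\sigma^2\le\tfrac12,\qquad 1\le a\le\tfrac54,\qquad 2(t-u)\le\sigma^2\le3(t-u).\tag{4}$$

In particular, $b$ has Lipschitz constant at most $L\sigma^2\le\frac12$, and $\pi$ is $\frac12$-strongly log-concave.

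## 3 Methods

This section explains our choice of error measure and then recalls the algorithm.

### 3.1 Difficulties of the original analysis

By (2) and (3), one can estimate $s_t(x)$ by running ULA on $\pi$. This requires $s_u$, which is estimated in the same way, and so on down to $s_0$.

The original analysis asks every estimate to have a small absolute error with high probability. An absolute bound forces the chain length to grow with $|x|$, which brings $Z$ into (1). A high-probability bound requires concentration for the iterates of an inexact chain and a union bound over all recursive calls. The number of those calls depends in turn on the failure probability allowed to each.

### 3.2 Intuition of the relative error

We allow instead a root-mean-square error proportional to the weight $\sqrt{Ld}+|s_t(x)|$. This weight has two useful properties.

- It passes through the recursion. Given $X_t=x$, the weight at $(u,X_u)$ has $L^2$ norm at most twice the weight at $(t,x)$.
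- It is harmless in the outer loop, because $\mathbb E|s_t(X_t)|^2\le Ld$.

Each level thus amplifies the relative error by at most a constant factor, wherever the particles go. Relative error conditions of this kind are familiar in optimization (Bertsekas and Tsitsiklis, 2000).

### 3.3 Recursive Score Estimation and Reverse Diffusion Sampling

The two algorithms below are those of Huang et al. (2024a). We write their inner particle as $ax+\sigma w$ and their inner step size as $\tau=h\sigma^2$. Their index $(k,r)$ corresponds to the time $t=(k+1)S-r\eta$. Each $\xi$ is a fresh standard Gaussian vector.

> **Algorithm 1:** $\mathsf{RSE}(t,x,\gamma)$, with hyperparameters $\gamma',h,n,m$
>
> 1. If $t=0$, return $-\nabla f_*(x)$.
> 2. Let $u$ be the largest multiple of $S$ strictly below $t$. Set $a=e^{t-u}$ and $\sigma^2=a^2-1$.
> 3. Run $n$ independent copies of the chain with $w_0\sim\mathcal N(0,I)$ and
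> $$w_{j+1}=(1-h)w_j+h\sigma\,\mathsf{RSE}(u,ax+\sigma w_j,\gamma')+\sqrt{2h}\,\xi_j,\qquad 0\le j<m.$$
> 4. Return $(a/\sigma)\bar w$, where $\bar w$ is the average of the $n$ endpoints $w_m$.

> **Algorithm 2:** RS-DMC, with top-level tolerance $\gamma_0$
>
> 1. Draw $x_N\sim\mathcal N(0,I)$.
> 2. For $i=N,\dots,1$, set
> $$x_{i-1}=e^\eta x_i+2(e^\eta-1)\,\mathsf{RSE}(t_i,x_i,\gamma_0)+\sqrt{e^{2\eta}-1}\,\xi_i.$$
> 3. Return $x_0$.

The outer update exactly integrates SDE (2) of Huang et al. (2024a), which is the process they analyze. Its factor $2$ is missing from their pseudocode.

The hyperparameters of a call may depend on its input. We call them *admissible* if every call satisfies

$$0<\gamma'\le\frac{\gamma}{25},\qquad 0<h\le L\sigma^2\Big(\frac{\gamma}{25}\Big)^2,\qquad n\ge\frac1h,\qquad m\ge\frac{3}{h^{3/2}}.\tag{5}$$

## 4 Analysis of RS-DMC

We now state the guarantee, compare it with earlier work, and outline the proof.

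### 4.1 Theoretical Results

Let $\omega$ collect the random seeds of the $N$ top-level calls to $\mathsf{RSE}$, including the randomness of their subcalls. Let $\hat p^{\,\omega}$ be the law of the output given $\omega$, and let $\hat p=\mathbb E\hat p^{\,\omega}$ be its unconditional law. The original statement can be read as concerning either law, so we treat both.

**Theorem 4.1 (Gradient complexity of RS-DMC).** *Assume [A1] and [A2], and let $\epsilon,\delta\in(0,\frac12]$. With the hyperparameters in (7) below, RS-DMC satisfies*

$$\mathrm{KL}(p_*\|\hat p)\le\epsilon\qquad\text{and}\qquad\mathbb P\big[\mathrm{KL}(p_*\|\hat p^{\,\omega})\le\epsilon\big]\ge1-\delta.$$

*On every run, the number of evaluations of $\nabla f_*$ is at most*

$$\exp\big[O\big(L^2\Lambda^2+L\Lambda\log(1/\delta)\big)\big].$$

**Comparison with the original analysis.** Taking $\delta=\epsilon$ gives Theorem 4.1 of Huang et al. (2024a), with $\exp[O(L^2\Lambda^2)]$ in place of (1). General $\delta$ gives the accuracy, confidence and complexity of their Corollary B.2. Our horizon satisfies $T\le2\Lambda$, so [A1] is used only on the interval where they assume it. Appendix E shows that the same argument covers their particular hyperparameters.

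**Comparison with the proximal sampler.** He et al. (2025) reach total variation error $\epsilon$ with $\mathrm{poly}(L,d)\,((Ld+M)/\epsilon^2)^{O(L+1)}$ expected queries to $f_*$ and $\nabla f_*$, and remark that their analysis extends to KL divergence. This complexity is better than ours, but it concerns a proximal sampler and gives no guarantee for RS-DMC. Their proof combines covariance bounds along stochastic localization, approximate conservation of variance (Chen and Eldan, 2022), an initialization bound, and a rejection sampler for the proximal step. The proof here uses none of this machinery.

**Comparison with related techniques.** The coupling of ULA with a stationary diffusion comes from Durmus and Moulines (2019) and Dalalyan (2017). Dalalyan and Karagulyan (2019, Theorem 4) apply it to inexact gradients with bounded bias and variance. Our addition is the weighted bound that lets this argument be nested.

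The three-term error bound below has the form established by Chen et al. (2023). Deriving such bounds from the discrete chain rule is also known; see Reeves and Pfister (2025). Huang et al. (2024b) and Wainwright (2026) use the log-concavity of short reverse transitions when score estimates are given.

### 4.2 Proof Sketch

Once $\omega$ is fixed, Algorithm 2 is a Markov chain with Gaussian transitions. We compare it with $X_{t_N},\dots,X_{t_0}$ by the chain rule for KL divergence. This produces three terms.

**Upper bound Term 1.** The initialization error $\mathrm{KL}(p_T\|\mathcal N(0,I))$ is $O((d+M)e^{-2T})$ by convexity.

**Upper bound Term 2.** Each true reverse transition is a posterior $\pi$. By (2), its score differs from a Gaussian score by an $O(L\eta)$-Lipschitz map. It is therefore within $O(L^2d\eta^2)$ of a Gaussian in KL divergence (Lemma B.1).

**Upper bound Term 3.** The score errors are integrated against the true marginals $p_{t_i}$. By Lemma C.1, their total has expectation $O(LdT\gamma_0^2)$.

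Finally, the recursion has depth $O(L\Lambda)$. For $\delta=\epsilon$, each call makes $e^{O(L\Lambda)}$ subcalls, which gives the complexity.

## 5 Conclusion

The guarantee for RS-DMC follows from two estimates on one posterior distribution: it is nearly Gaussian, and its mean can be computed stably from scores with small relative error. The resulting complexity is $\exp[O(L^2\Lambda^2)]$. We do not know whether RS-DMC itself can match the polynomial bound of He et al. (2025) for constant $L$.

## A Proof of Theorem 4.1

We first prove a bound for all admissible hyperparameters. The labels (F1)–(F4) refer to Appendix D.

**Theorem A.1.** *Assume [A1] and [A2]. If $T\ge\log2$, $0<\gamma_0\le8$ and (5) holds, then*

$$\mathrm{KL}(p_*\|\hat p^{\,\omega})\le\underbrace{\tfrac12(d+M)e^{-2T}}_{\text{Term 1}}+\underbrace{10L^2dT\eta}_{\text{Term 2}}+\underbrace{\mathcal E(\omega)}_{\text{Term 3}},$$

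*where $\mathcal E\ge0$ and $\mathbb E\,\mathcal E\le12LdT\gamma_0^2$.*

*Proof.* Fix $\omega$, so that $v_i(x):=\mathsf{RSE}(t_i,x,\gamma_0)$ is a deterministic function of $x$. Let $a=e^\eta$ and $\sigma^2=a^2-1$.

Consider a transition from $x$ at time $t_i$ to $y$ at time $t_{i-1}$, in the coordinate $w=(y-ax)/\sigma$. The true transition is the posterior $\pi_{i,x}$ for $(t_{i-1},t_i,x)$. The algorithm's transition is $\mathcal N(\mu_i(x),I)$, with $\mu_i(x)=\frac{2\sigma}{a+1}v_i(x)$. By (F4),

$$\mathrm{KL}(p_*\|\hat p^{\,\omega})\le\mathrm{KL}(p_T\|\mathcal N(0,I))+\sum_{i=1}^N\mathbb E_{x\sim p_{t_i}}\mathrm{KL}\big(\pi_{i,x}\|\mathcal N(\mu_i(x),I)\big).\tag{6}$$

**Upper bound Term 1.** Let $q=e^{-2T}\le\frac12$. The density $p_T$ is the mixture of $\mathcal N(\sqrt q\,y,(1-q)I)$ over $y\sim p_*$. By convexity,

$$\mathrm{KL}(p_T\|\mathcal N(0,I))\le\tfrac12\big[qM+d(-q-\log(1-q))\big]\le\tfrac12q(M+d).$$

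**Upper bound Term 2.** Abbreviate $s=s_{t_i}(x)$ and $v=v_i(x)$. For $W\sim\pi_{i,x}$, formula (3) gives

$$\mu_i(x)-\mathbb EW=\frac{2\sigma}{a+1}(v-s)+\frac{\sigma^3}{a(a+1)^2}\,s.$$

Since $a\ge1$, Lemma B.1 yields

$$\mathrm{KL}\big(\pi_{i,x}\|\mathcal N(\mu_i(x),I)\big)\le L^2\sigma^4d+\tfrac1{16}\sigma^6|s|^2+\sigma^2|v-s|^2.$$

By (F1), $\mathbb E_{x\sim p_{t_i}}|s|^2\le Ld$. By (4), the first two terms therefore have mean at most $\frac{33}{32}L^2\sigma^4d\le10L^2d\eta^2$. Summing over the $N=T/\eta$ steps gives Term 2.

**Upper bound Term 3.** What remains of (6) is at most

$$\mathcal E(\omega):=3\eta\sum_{i=1}^N\mathbb E_{x\sim p_{t_i}}|v_i(x)-s_{t_i}(x)|^2.$$

Tonelli's theorem, Lemma C.1 and (F1) give

$$\mathbb E\,\mathcal E\le3\eta\gamma_0^2\sum_{i=1}^N\mathbb E_{x\sim p_{t_i}}\big(\sqrt{Ld}+|s_{t_i}(x)|\big)^2\le12LdT\gamma_0^2.\qquad\square$$

*Proof of Theorem 4.1.* Take equality in (5), rounding $n$ and $m$ up, and set

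$$K=\Big\lceil\frac\Lambda S\Big\rceil,\qquad T=KS,\qquad R=\Big\lceil\frac{40L^2dTS}{\epsilon}\Big\rceil,\qquad\gamma_0^2=\frac{\epsilon\delta}{24LdT}.\tag{7}$$

**Accuracy.** Since $S<\log2\le\Lambda$, we have $\Lambda\le T\le2\Lambda$ and $\gamma_0\le1$. In Theorem A.1, Terms 1 and 2 are each at most $\epsilon/4$, and $\mathbb E\,\mathcal E\le\epsilon\delta/2$. Markov's inequality gives $\mathbb P[\mathcal E>\epsilon/2]\le\delta$. Convexity gives $\mathrm{KL}(p_*\|\hat p)\le\mathbb E\,\mathrm{KL}(p_*\|\hat p^{\,\omega})\le\epsilon$.

**Gradient complexity.** Taking $t-u=S$ in (4) shows $S\ge1/(6L)$, so $K\le12L\Lambda$. The recursion has at most $K$ levels with $t>0$. Every call on these levels has $\sigma^2\ge2\eta$ and tolerance at least $25^{1-K}\gamma_0$. Its step size is thus at least

$$h_*:=625^{-K}\eta\gamma_0^2,$$

and it makes $nm\le8h_*^{-5/2}$ subcalls. The total number of gradient evaluations is at most $N(8h_*^{-5/2})^K$. By (7), $\log N=O(\Lambda)$ and $\log(1/h_*)=O(L\Lambda+\log(1/\delta))$. The stated bound follows. $\square$

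## B Lemma for Bounding Discretization Error

**Lemma B.1 (The posterior is nearly Gaussian).** *Assume [A1]. Let $0\le u<t\le T$ with $t-u\le S$, and let $W$ follow the posterior $\pi$ for $(u,t,x)$. Then*

$$\mathbb E\,b(W)=\mathbb EW,\qquad\operatorname{Var}W\le2d,\qquad\operatorname{Var}b(W)\le2L^2\sigma^4d.$$

*Moreover, for every $\mu\in\mathbb R^d$,*

$$\mathrm{KL}(\pi\|\mathcal N(\mu,I))\le L^2\sigma^4d+\tfrac12|\mu-\mathbb EW|^2.$$

*Proof.* The density $\pi$ has a finite second moment, because $p_u$ is integrable and $|w|^2e^{-|w|^2/2}$ is bounded. So (F1) applies, and $\mathbb E\,g(W)=0$ is the first claim.

Let $c=\mathbb EW$. Since $b$ is $\frac12$-Lipschitz, (F1) also gives

$$d=-\mathbb E\langle W-c,g(W)\rangle=\operatorname{Var}W-\mathbb E\langle W-c,b(W)-b(c)\rangle\ge\tfrac12\operatorname{Var}W.$$

It follows that $\operatorname{Var}b(W)\le\mathbb E|b(W)-b(c)|^2\le(L\sigma^2)^2\cdot2d$. Finally, (F2) bounds the divergence by

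$$\tfrac12\mathbb E|b(W)-\mu|^2=\tfrac12\operatorname{Var}b(W)+\tfrac12|c-\mu|^2.\qquad\square$$

Combined with (3), the first claim is the known target score identity (see De Bortoli et al., 2024).

## C Lemma for Bounding Score Estimation Error

**Lemma C.1 (Relative error of RSE).** *Assume [A1] and (5). For every grid time $t$, every $x\in\mathbb R^d$ and every $\gamma\in(0,8]$,*

$$\|\mathsf{RSE}(t,x,\gamma)-s_t(x)\|_2\le\gamma\big(\sqrt{Ld}+|s_t(x)|\big).$$

*Proof.* We induct on $\lceil t/S\rceil$. At $t=0$ the estimate is exact. For $t>0$, take $u,a,\sigma$ from Algorithm 1, and let $W\sim\pi$, the posterior for $(u,t,x)$. Write $A=\sqrt{Ld}+|s_t(x)|$. By Lemma B.1, (3) and (4),

$$|\mathbb EW|\le\|b(W)\|_2\le\sigma|s_t(x)|+L\sigma^2\sqrt{2d}\le\sigma A.\tag{8}$$

**The coupling.** Consider one of the $n$ chains. Realize its noise as $\xi_j=(B_{(j+1)h}-B_{jh})/\sqrt h$ for a Brownian motion $B$. Let

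$$\mathrm dW_r=g(W_r)\,\mathrm dr+\sqrt2\,\mathrm dB_r,$$

with $W_0\sim\pi$ independent of all other randomness. By (F3), $W_r\sim\pi$ for all $r$. The two processes satisfy

$$\begin{aligned}w_{j+1}&=w_j+hg(w_j)+\sqrt{2h}\,\xi_j+he_j,\\ W_{(j+1)h}&=W_{jh}+hg(W_{jh})+\sqrt{2h}\,\xi_j+\rho_j,\end{aligned}$$

where

$$e_j=\sigma\,\mathsf{RSE}(u,ax+\sigma w_j,\gamma')-b(w_j),\qquad\rho_j=\int_0^h\big(g(W_{jh+r})-g(W_{jh})\big)\,\mathrm dr.$$

Condition (5) gives $h\le1$ and $\gamma'\le\frac13$. The map $w\mapsto w+hg(w)=(1-h)w+hb(w)$ is therefore $(1-\frac h2)$-Lipschitz. With $\Delta_j=\|w_j-W_{jh}\|_2$, we get

$$\Delta_{j+1}\le(1-\tfrac h2)\Delta_j+h\|e_j\|_2+\|\rho_j\|_2.\tag{9}$$

**Upper bound the subcall error.** Each subcall uses fresh randomness, so the induction hypothesis applies conditionally on $w_j$. Using (8) and the fact that $b$ is $\frac12$-Lipschitz,

$$\|e_j\|_2\le\gamma'\big(\sigma\sqrt{Ld}+\|b(w_j)\|_2\big)\le\gamma'\big(2\sigma A+\tfrac12\Delta_j\big).$$

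**Upper bound the step error.** The score $g$ is $\frac32$-Lipschitz, so $\|g(W)\|_2\le\sqrt{3d/2}$ by (F1). For $r\le1$, stationarity gives

$$\|W_{jh+r}-W_{jh}\|_2\le r\sqrt{3d/2}+\sqrt{2rd}\le3\sqrt{rd}.$$

Hence $\|\rho_j\|_2\le\frac32\int_0^h3\sqrt{rd}\,\mathrm dr=3h\sqrt{hd}$.

**Combining the bounds.** Since $\gamma'\le\frac13$, inequality (9) becomes

$$\Delta_{j+1}\le(1-\tfrac h3)\Delta_j+h\big(2\gamma'\sigma A+3\sqrt{hd}\big).$$

By independence, $\Delta_0^2=d+\operatorname{Var}W+|\mathbb EW|^2$, so $\Delta_0\le\sqrt{3d}+\sigma A$. Also $(1-\frac h3)^m\le e^{-1/\sqrt h}\le\sqrt h$ by (5). Iterating gives

$$\Delta_m\le\sqrt h\,\big(\sqrt{3d}+\sigma A\big)+6\gamma'\sigma A+9\sqrt{hd}.$$

Couple the $n$ chains to independent diffusions. The endpoints $W_{mh}$ are then $n$ independent samples from $\pi$, so their average is within $\sqrt{2d/n}\le\sqrt{2hd}$ of $\mathbb EW$ in $L^2$.

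Put $\theta=\gamma/25$. By (5), we have $\gamma'\le\theta$, $\sqrt h\le\theta$ and $\sqrt{hd}\le\theta\sigma A$. Therefore

$$\|\bar w-\mathbb EW\|_2\le\Delta_m+\sqrt{2hd}\le\big(\sqrt3+1+6+9+\sqrt2\big)\theta\sigma A\le20\,\theta\sigma A.$$

Multiply by $a/\sigma$ and use (3) and $a\le\frac54$. The error of the returned vector is at most $25\theta A=\gamma A$. $\square$

## D Auxiliary Lemmas

In (F1)–(F3), $W$ has a finite second moment and a positive $C^1$ density $\pi$ whose score $g$ is $\beta$-Lipschitz.

**(F1) Integration by parts.** *For every $c\in\mathbb R^d$,*

$$\mathbb E\,g(W)=0,\qquad\mathbb E\langle W-c,g(W)\rangle=-d,\qquad\mathbb E|g(W)|^2\le\beta d.$$

*Proof.* For a compactly supported Lipschitz vector field $F$, we have $\mathbb E\langle F(W),g(W)\rangle=-\mathbb E\operatorname{div}F(W)$. A smooth cutoff and dominated convergence extend this to every Lipschitz $F$. Take $F$ constant, $F(w)=w-c$, and $F=g$. $\square$

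**(F2) Gaussian log-Sobolev inequality** (Gross, 1975). *For every $\mu\in\mathbb R^d$,*

$$\mathrm{KL}(\pi\|\mathcal N(\mu,I))\le\tfrac12\mathbb E|g(W)+W-\mu|^2.$$

**(F3) Stationarity** (see Dalalyan and Karagulyan, 2019, Section 2). *If $\pi$ is strongly log-concave, then $\mathrm dW_r=g(W_r)\,\mathrm dr+\sqrt2\,\mathrm dB_r$ has a unique strong solution and leaves $\pi$ invariant.*

**(F4) Basic properties of KL divergence.** *KL divergence is convex in each argument and invariant under invertible affine maps. Let $(Y_i)_{i=0}^N$ and $(Y_i')_{i=0}^N$ be Markov chains with kernels $P_i$ and $P_i'$. Data processing and the chain rule give the following bound on their laws:*

$$\mathrm{KL}(Y_N\|Y_N')\le\mathrm{KL}(Y_0\|Y_0')+\sum_{i=0}^{N-1}\mathbb E\,\mathrm{KL}\big(P_i(Y_i,\cdot)\|P_i'(Y_i,\cdot)\big).$$

## E The Original Hyperparameters

This appendix is not needed for Theorem 4.1. It checks that the argument also covers the specific choices in Theorem B.1 of Huang et al. (2024a). As they do, we treat $K$ and $R$ as integers.

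They take $T=2\Lambda$ and $\eta=C_\eta\epsilon/(d+M)$, where $C_\eta=2^{-14}L^{-2}$. Each call carries a tolerance $\zeta$, which starts at $10\epsilon$ and is divided by $960$ at each level. Evaluated at $\zeta$, their formulas for $\tau$, $n$ and $m$ give

$$h=\frac{\sigma^2\zeta}{288a^2d},\qquad n\ge H:=\frac{1600\,d(d+M)}{C_\eta\zeta^2},\qquad m\ge9\big(\log(90LM)+3LM\big)H^{3/2}.$$

**Admissibility.** Set $\gamma^2=3\zeta/(Ld)$. Then $\gamma\le8$, and the first two conditions in (5) hold because $960\ge625$ and $3\cdot288\ge625$.

Next, $\sigma^2/a^2\ge1-e^{-2\eta}\ge1.8\eta$ and $\zeta\le10\epsilon$, which give $1/h\le H$. Fact (F1) and Cauchy–Schwarz give $d\le\sqrt{M\cdot Ld}$, so $LM\ge1$. The last two conditions in (5) follow. Theorem A.1 now yields $\mathrm{KL}(p_*\|\hat p)=O(\epsilon\Lambda)$.

**High probability.** We use one more standard fact (Bakry et al., 2014, Chapter 5). Under a $\frac12$-strongly log-concave law, every $\lambda$-Lipschitz function $F\ge0$ satisfies $\|F\|_p\le\mathbb EF+O(\lambda\sqrt p)$ for $p\ge2$.

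The proof of Lemma C.1 uses the $L^2$ norm only through conditioning, the triangle inequality, and bounds on five vectors:

$$b(W)-\mathbb Eb(W),\qquad g(W),\qquad B_1,\qquad w_0-(W_0-\mathbb EW),\qquad\bar W-\mathbb EW.$$

Here $\bar W$ is the average of $n$ independent samples from $\pi$. The Euclidean norms of these vectors are Lipschitz functions of $\frac12$-strongly log-concave vectors, with constants $L\sigma^2$, $\frac32$, $1$, $\sqrt2$ and $n^{-1/2}$. All five bounds thus hold in $L^p$ with $d$ replaced by $Cpd$, for a universal $C$. Since (5) does not involve $d$, the same proof gives

$$\|\mathsf{RSE}(t,x,\gamma)-s_t(x)\|_p\le\gamma\big(\sqrt{CpLd}+|s_t(x)|\big).$$

Minkowski's inequality then gives $\|\mathcal E\|_{p/2}=O(p\epsilon\Lambda)$. Take $p=2\lceil\log(1/\epsilon)\rceil$. By Markov's inequality, $\mathcal E\le e\|\mathcal E\|_{p/2}$ with probability at least $1-\epsilon$. On this event, $\mathrm{KL}(p_*\|\hat p^{\,\omega})=O(\epsilon\Lambda^2)=\tilde O(\epsilon)$.

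**Gradient complexity.** Let $Z\ge e$ bound the norms of all points passed to $\mathsf{RSE}$, and put $z=\max\{\log\log Z^2,1\}$. Their $n$ exceeds $H$ by a factor at most polynomial in $L$, $\Lambda$ and $z$. Their $m$ is at most $e^{O(\Lambda)+z}H^{3/2}$. Since $\log H=O(L\Lambda)$ at every level, each call makes $e^{O(L\Lambda+z)}$ subcalls. The depth is $O(L\Lambda)$, so the total is $\exp[O(L^2\Lambda^2+L\Lambda z)]$, which is within (1).
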